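# Exact Linear Convergence Rates of Cyclic Block Methods for the Strongly Convex LASSO: A Computability Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds give computable upper estimates for the linear convergence rate of the proximal alternating linearized minimization (PALM) algorithm on the LASSO. We ask whether such estimates can be made exact. We assume rational data and a design of full column rank, and measure the worst asymptotic rate over all starting points. For cyclic coordinate descent, we prove that the possible rates are precisely the right-computable numbers in $[0,1)$, that is, the limits in this interval of computable nonincreasing rational sequences. In particular, some strongly convex LASSO has a noncomputable rate. One coordinate violating strict complementarity suffices. Every sufficiently small positive right-computable number already occurs in a fixed dimension, with three blocks and a nearly orthonormal design. Both counts are minimal: under strict complementarity, or with at most two blocks, the rate of PALM with constant rational step sizes is algebraic and can be computed from the data.

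**Keywords** Linear convergence · Metric subregularity · Proximal alternating linearized minimization · Coordinate descent · LASSO · Computability

**Mathematics Subject Classification** 90C25 · 65K05 · 65F10 · 03D78

## 1 Introduction

This paper concerns the LASSO

$$\min_{x\in\mathbb R^n}\ F(x):=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1, \tag{1}$$

with the coordinates partitioned into blocks $I_1,\dots,I_N$. The following assumption is in force throughout.

**Assumption 1**

(i) *The data $A$, $b$ and $\lambda>0$ are rational, and $A$ has full column rank. The unique solution of (1) is denoted by $\bar x$.*

(ii) *The step parameters $c_i\ge\|A_{I_i}\|^2$ are rational and do not vary with the iteration.*

Writing $\mathcal S_t$ for soft thresholding at level $t$, the PALM algorithm [3] takes the following form.

**Algorithm 1** PALM for the LASSO.

1. Choose $x^0\in\mathbb R^n$.
2. For $k=0,1,\dots$, obtain $x^{k+1}$ from $x=x^k$ by the successive updates
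$$x_{I_i}\leftarrow\mathcal S_{\lambda/c_i}\big(x_{I_i}-c_i^{-1}A_{I_i}^T(Ax-b)\big),\qquad i=1,\dots,N.$$

For $N=1$ this is the proximal gradient method (PGM). For singleton blocks with $c_i=\|A_{I_i}\|^2$ it is cyclic coordinate descent (CCD). We study its *rate*, in exact arithmetic:

$$\rho:=\sup_{x^0\in\mathbb R^n}\ \limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}. \tag{2}$$

Linear convergence of such methods is usually derived from error bounds, following Luo and Tseng [15]. Ye, Yuan, Zeng and Zhang [18] made this approach effective. They bound the metric subregularity modulus of $\partial F$ through Hoffman constants, and thereby obtain calculable rates for the PGM and PALM [18, Remark 1 and Theorem 8]. Further results for the LASSO appear in [1, 4], and contraction factors for a single sweep, sharp in various settings, appear in [5, 20]. All of these bound $\rho$ from above.

Finer information is available under strict complementarity. Call a coordinate $l$ *degenerate* if $\bar x_l=0$ and $|(A^T(A\bar x-b))_l|=\lambda$. If no coordinate is degenerate, the iteration eventually becomes affine and a spectral radius governs the rate; see [12] for the PGM and [10] for CCD. The estimates of [18] need no such hypothesis. It is therefore natural to ask whether they can be refined to give the exact rate. The first case to examine is that of one degenerate coordinate, as at a simple breakpoint of the regularization path.

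A real number is *right-computable* if it is the limit of a computable nonincreasing sequence of rationals. Every computable number is right-computable. So is $1-\sum_{e\in\mathcal H}2^{-e-2}$, where $\mathcal H$ is the halting set, and this number is not computable. Under Assumption 1, our results are as follows.

- For $N\le2$ we give an exact formula for $\rho$, valid with any number of degenerate coordinates. The rate is algebraic and can be computed from the data (Theorem 1).

- The rates of CCD are exactly the right-computable numbers in $[0,1)$, and each occurs with one degenerate coordinate (Theorem 2). So the rate is always the limit of computable upper estimates, but there is an instance for which no algorithm approximates it to arbitrary prescribed accuracy.

- Every sufficiently small positive right-computable number is the rate of three-block PALM on an instance of fixed dimension, with one degenerate coordinate and with $A^TA$ close to the identity (Theorem 3). Thus good conditioning does not remove the obstruction.

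**Table 1** Exact rates under Assumption 1

| Degenerate coordinates | PALM, $N\le2$ | PALM, $N=3$ | CCD |
|---|---|---|---|
| None | algebraic | algebraic | algebraic |
| One or more | algebraic (Theorem 1) | may be noncomputable (Theorem 3) | all right-computable numbers in $[0,1)$ (Theorem 2) |

The closest negative results concern other dynamical systems. Stability is undecidable for saturated linear systems [2], for neural feedback loops [11] and for linear model predictive control [13]. Hochman and Meyerovitch [7] characterized the entropies of multidimensional shifts of finite type by right-computability, and Theorem 2 is modeled on their statement. We also borrow the encoding of stacks by real numbers [16] and Hooper's recursive method for controlling a machine from every initial configuration [8, 9].

The difficulty specific to (1) is that the coordinates interact through a symmetric positive definite matrix. Every coupling acts in both directions, and every auxiliary coordinate adds a mode that might determine the rate. Our main tool is Lemma 5, which produces Gauss–Seidel iterations with one eigenvalue arbitrarily close to $-1$ and all others arbitrarily close to $0$.

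## 2 Preliminaries

We write $z_+$ for the componentwise positive part, $\mathbf 1$ for a vector of ones, and $\Pi_C$ for the projection onto $C$. Homogeneous always means positively homogeneous of degree one. By Tarski's theorem [17], a real number defined by a first-order formula over the ordered field $\mathbb R$ with rational parameters is algebraic and can be computed from that formula.

### 2.1 Growth of Homogeneous Maps

Let $\Phi$ be a Lipschitz homogeneous self-map of a closed cone $C$ in a Euclidean space. Its *growth* is

$$r(\Phi):=\sup_{x\in C}\limsup_{k\to\infty}\|\Phi^k(x)\|^{1/k}.$$

Put $a_k:=\max\{\|\Phi^k(x)\|: x\in C,\ \|x\|\le1\}$. The first part of the next lemma is a known property of cone spectral radii; see [6].

**Lemma 1**

(i) *$r(\Phi)=\inf_{k\ge1}a_k^{1/k}$.*

(ii) *If $x^k\in C$ and $\|x^{k+1}-\Phi(x^k)\|=O(\sigma^k)$, then $\limsup_k\|x^k\|^{1/k}\le\max\{r(\Phi),\sigma\}$.*

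*Proof* The inequality "$\le$" in (i) follows from $a_{k+l}\le a_ka_l$. Let $s>r(\Phi)$. Each unit vector $x\in C$ satisfies $\|\Phi^k(x)\|<s^k$ for some $k\ge1$, and by compactness these $k$ can be bounded uniformly. Cutting an orbit into such segments gives $a_k=O(s^k)$, which proves (i).

For (ii), let $s>\max\{r(\Phi),\sigma\}$ and choose $l$ with $a_l<s^l$. By Lipschitz continuity, $\|x^{k+l}\|\le a_l\|x^k\|+O(\sigma^k)$. Hence $\|x^k\|=O(s^k)$. □

### 2.2 Reduction to the Critical Cone

Let $Q:=A^TA$ and $\bar\zeta:=A^T(A\bar x-b)$. The critical cone is $K:=K_1\times\dots\times K_n$, where

$$K_l:=\begin{cases}\mathbb R&\text{if }\bar x_l\ne0,\\ -\bar\zeta_l\,\mathbb R_+&\text{if } l\text{ is degenerate},\\ \{0\}&\text{otherwise.}\end{cases}$$

Let $\Phi:K\to K$ be the result of the successive updates

$$d_{I_i}\leftarrow\Pi_{K_{I_i}}\big(d_{I_i}-c_i^{-1}(Qd)_{I_i}\big),\qquad i=1,\dots,N. \tag{3}$$

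**Proposition 1** *The rate $\rho$ equals $r(\Phi)$. It is a right-computable number in $[0,1)$.*

*Proof* For small $t$ we have $\mathcal S_{\lambda/c}(\bar x_l-\bar\zeta_l/c+t)=\bar x_l+\Pi_{K_l}(t)$. So near $\bar x$, PALM coincides with (3) in the variable $d=x-\bar x$.

A sweep of PALM is continuous and strictly decreases the coercive function $F$ away from $\bar x$. Hence every PALM sequence converges to $\bar x$ and eventually follows an orbit of $\Phi$. Likewise, $\Phi$ strictly decreases $\|Ad\|$ on $K\setminus\{0\}$. Therefore every orbit of $\Phi$, suitably scaled, stays near $0$ and gives a PALM sequence. This proves $\rho=r(\Phi)$.

By compactness, $\Phi$ contracts $\|Ad\|$ by a uniform factor, so $\rho<1$. Finally, the numbers $a_k^{1/k}$ are computable uniformly in $k$ by Tarski's theorem, and Lemma 1(i) applies. □

**Lemma 2** *From any rational positive definite $Q$ one can compute data satisfying Assumption 1(i) with $A^TA=Q$ and $K=\mathbb R_+\times\mathbb R^{n-1}$.*

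*Proof* Write $Q=R^TDR$ with $R$ rational and $D$ rational and diagonal. Expressing each diagonal entry of $D$ as a sum of four rational squares yields $A$. Take $\lambda=1$, $\bar x=(0,1,\dots,1)$ and $b=A\bar x+AQ^{-1}\mathbf 1$. Then $\bar\zeta=-\mathbf 1$, so $\bar x$ is optimal and has the stated cone. □

## 3 Cases in Which the Rate Can Be Calculated

If no coordinate is degenerate, then $K$ is a subspace, $\Phi$ is a rational linear map, and $\rho$ is its spectral radius. This includes the case $K=\{0\}$, where $\rho=0$.

We now allow degenerate coordinates and let $N=2$. The case $N=1$ is obtained by omitting the second block. Write $d=(u,v)$, partition $Q$ accordingly, and set $D_i:=c_iI-Q_{ii}\succeq0$. Define

$$\beta(d):=\langle u,Q_{12}v\rangle,\qquad \delta(d):=\langle u,D_1u\rangle+\langle v,D_2v\rangle .$$

The proof below adapts to cones the scaling behind Young's theory of consistently ordered matrices [19].

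**Theorem 1** (Exact rate for at most two blocks) *Suppose that Assumption 1 holds, $N\le2$ and $K\ne\{0\}$. Then*

$$\sqrt\rho=\max\Big\{\sqrt{\beta(d)^2+\delta(d)}-\beta(d)\ :\ d\in K,\ c_1\|u\|^2+c_2\|v\|^2=1\Big\}. \tag{4}$$

*In particular, $\rho$ is algebraic and can be computed from the data.*

*Proof* Denote the maximum by $s_*$. For $s>0$ put

$$\varphi_s(d):=s^2\big(c_1\|u\|^2+c_2\|v\|^2\big)+2s\beta(d)-\delta(d).$$

The substitution $u^k=s^{2k}\tilde u^k$, $v^k=s^{2k+1}\tilde v^k$ turns (3) into

$$\tilde u^{k+1}=\Pi_{K_{I_1}}\Big(\frac{D_1\tilde u^k-sQ_{12}\tilde v^k}{s^2c_1}\Big),\qquad 
\tilde v^{k+1}=\Pi_{K_{I_2}}\Big(\frac{D_2\tilde v^k-sQ_{21}\tilde u^{k+1}}{s^2c_2}\Big).$$

These are projected gradient steps for $\varphi_s/2$ with step sizes $1/(s^2c_i)$. The block Hessians satisfy $s^2c_iI-D_i\preceq s^2c_iI$, so neither step increases $\varphi_s$.

If $s>s_*$, then $\varphi_s$ is positive on $K\setminus\{0\}$ and hence coercive on $K$. Every rescaled orbit is therefore bounded, and $\rho\le s^2$.

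If $s_*>0$, then $\varphi_{s_*}\ge0$ on $K$, with equality at a maximizer $d_*$ of (4). Thus $d_*$ minimizes $\varphi_{s_*}$ on $K$ and is fixed by both rescaled steps for $s=s_*$. The corresponding orbit of $\Phi$ shows that $\rho\ge s_*^2$. The last assertion follows from Tarski's theorem. □

*Remark 1* For the PGM, (4) reads $\rho=1-\mu/c_1$, where $\mu:=\min\{\|Ad\|^2:d\in K,\ \|d\|=1\}$. Here $1/\mu$ is the exact metric subregularity modulus of $\partial F$ at $(\bar x,0)$. Indeed, the graph of $\partial F(\bar x+\cdot)$ agrees near the origin with that of $d\mapsto Qd+N_K(d)$. Each $\xi\in Qd+N_K(d)$ satisfies $\langle\xi,d\rangle\ge\mu\|d\|^2$, and $\xi=\mu d$ is available along a minimizing direction. For the PGM, therefore, the modulus determines the rate exactly.

## 4 Scalar Recurrences with Prescribed Growth

In our examples the degenerate coordinate obeys a scalar recurrence, and the other coordinates store its past values. This section constructs the recurrence.

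Fix a standard enumeration $e=0,1,\dots$ of programs without input that may print rationals from $(0,1]$. Let $\alpha_e$ be the infimum of $1$ and the numbers printed by program $e$. Every right-computable $\alpha\in[0,1]$ equals $\alpha_e$ for some program that never halts.

For $W\in\mathbb R^{m\times m}$, let $\Phi_W(z):=(Wz)_+$ on $\mathbb R^m_+$. The next result is proved in the Appendix.

**Proposition 2** *There are integers $m,\ell$ and a rational $\nu>0$ such that from $e$ one can compute $W\in\mathbb Q^{m\times m}$ with the following properties.*

(i) *$\sum_{a,b}|W_{ab}|\le1/2$, and $W_{ab}W_{ba}=0$ for all $a,b$.*

(ii) *Every orbit of $\Phi_{W^T}$ reaches $0$.*

(iii) *$r(\Phi_W)=r_e$, where $r_e:=0$ if program $e$ halts and $r_e:=\nu\,2^{\alpha_e/\ell}$ otherwise.*

To pass to a single coordinate, we assign the $m$ coordinates to time slots spaced as a Sidon set. Let $j\ge4^{m+1}$ be a multiple of $4$, and put

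$$J:=17j,\qquad t_a:=4^a,\qquad \mathcal T:=\{t_1,\dots,t_m\}.$$

An integer is *admissible* if it is congruent modulo $j$ to some $t_a-t_b$, where $a=b$ is allowed. Admissible integers are even. A *frame* is a set of residues modulo $j$ of the form $s+\mathcal T$ or $s-\mathcal T$.

**Lemma 3**

(i) *Three distinct residues with admissible pairwise differences lie in a frame.*

(ii) *A residue having admissible differences from three distinct members of a frame belongs to that frame. In particular, two frames sharing three residues coincide.*

*Proof* A sum of three elements of $\mathcal T$ is less than $j$ and determines its summands. Hence

$$t_a+t_{a'}-t_b-t_{b'}\ \text{ admissible}\quad\Longrightarrow\quad\{a,a'\}\cap\{b,b'\}\ne\emptyset . \tag{5}$$

(i) Let $x-y\equiv t_a-t_b$ and $y-z\equiv t_{a'}-t_{b'}$, with $a\ne b$ and $a'\ne b'$. Applying (5) to $x-z$ gives $a'=b$ or $a=b'$. The three residues then lie in $(y-t_b)+\mathcal T$ or $(y+t_a)-\mathcal T$, respectively.

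(ii) By symmetry, let the frame be $s+\mathcal T$, and let $s+t_a$ be one of the three members. The given residue has the form $x\equiv s+t_a+t_{a'}-t_b$. One of the three members is $s+t_{b'}$ with $b'\notin\{a,a'\}$. By (5), $b\in\{a,a'\}$, so $x\in s+\mathcal T$. □

The growth of a recurrence of order $J$ means the growth of its shift map on $\mathbb R^J_+$.

**Proposition 3** *From $e$, $j$ and a rational $\theta\in(0,1)$ one can compute rationals $\tau_1,\dots,\tau_{J-1}$ with*

$$|\tau_i|\le J\theta^{\max\{i+1,\,j/2\}} \tag{6}$$

*such that, whenever $|\tau_1|\le\tau_0\le\theta/4$, the recurrence*

$$p^k=\Big(\tau_0p^{k-1}+\sum_{i=1}^{J-1}\tau_i\,(p^{k-i-1}-p^{k-i})\Big)_+ \tag{7}$$

*has growth $\theta\,r_e^{1/j}$.*

*Proof* Take $W$ from Proposition 2. Define $g_2,\dots,g_J$ by

$$g_{j+t_a-t_b}:=W_{ab}\ \ (a\ne b),\qquad g_i:=-1\ \text{ for inadmissible } i\in[j/2,J],$$

with all other coefficients zero. Put $\tau_i:=\sum_{l=i+1}^J\theta^lg_l$, so that (6) holds. The substitution $p^k=\theta^kq_k$ turns (7) into

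$$q_k=\Big(\sum_{i=1}^Jg_iq_{k-i}\Big)_+,\qquad g_1:=\frac{\tau_0-\tau_1}{\theta}\in[0,\tfrac12]. \tag{8}$$

We must show that (8) has growth $r_e^{1/j}$. All times below are sufficiently large.

Call $k$ a *pulse* if $q_k>0$. If the sum in (8) is positive, choose a *parent* $k'$ of $k$ that maximizes $q_{k'}$ subject to $g_{k-k'}>0$. The positive coefficients add up to at most $1$. Hence $q_k\le q_{k'}$, and

$$j/2\le k-s\le J\ \text{ and }\ q_s\ge q_{k'}\quad\Longrightarrow\quad k-s\text{ is admissible}. \tag{9}$$

The step $k-k'$ either equals $1$ or is *long*, meaning that it equals $j+t_a-t_b\in(3j/4,5j/4)$ with $W_{ab}>0$. Since $W_{ab}W_{ba}=0$ for all $a,b$, two consecutive long steps visit three distinct residues.

*Upper bound.* Consider a solution with infinitely many pulses. Given $t$, let $k_0$ maximize $q$ on $(t-2j,t]$. By induction, $q_k\le q_{k_0}$ for all $k>t-2j$. In particular, $k_0$ is a pulse.

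Let $k_1$ be the first ancestor of $k_0$ with $k_0-k_1\ge j/2$, and let $k_2,k_3$ be the next two ancestors. They all lie in $(t-8j,t]$. By (9), each $k_0-k_i$ is admissible and hence even, so the steps from $k_1$ to $k_3$ are long. Again by (9), $k_1-k_3$ is admissible. Lemma 3(i) places the three distinct residues of $k_1,k_2,k_3$ in a frame $\mathcal F_t$.

Every pulse $k\in[t+j,t+9j]$ satisfies $j\le k-k_i\le J$ and $q_{k'}\le q_{k_0}\le q_{k_i}$ for $i=1,2,3$. By (9) and Lemma 3(ii), it lies in $\mathcal F_t$. The three pulses constructed for time $t+9j$ belong to $(t+j,t+9j]$, and hence to both $\mathcal F_t$ and $\mathcal F_{t+1}$. These frames therefore coincide, and all late pulses lie in one frame.

Lags within a frame are admissible, so only the coefficients $W_{ab}$ act there. If the frame is $s+\mathcal T$, the vectors $z^h:=(q_{s+hj+t_a})_a$ satisfy $z^{h+1}=\Phi_W(z^h)$. If it is $s-\mathcal T$, the vectors $(q_{s+hj-t_a})_a$ follow $\Phi_{W^T}$, which Proposition 2(ii) rules out. Thus the growth is at most $r_e^{1/j}$.

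*Lower bound.* Given an orbit $(z^h)$ of $\Phi_W$, put $q_{hj+t_a}:=z^h_a$ and $q_k:=0$ at all other times. Then (8) holds on the frame $\mathcal T$. Suppose that the sum in (8) is positive at some time $k$. The parent of $k$ and its ancestors lie in $\mathcal T$, so they are linked by long steps. The second, third and fourth ancestors of $k$ have distinct residues, and their lags from $k$ are admissible by (9). Lemma 3(ii) gives $k\in\mathcal T$ modulo $j$. Hence (8) also holds off the frame, and its growth is at least $r_e^{1/j}$. □

## 5 Realizing Prescribed Rates on the LASSO

By Proposition 1 and Lemma 2, it suffices to construct rational positive definite matrices $Q$ and to study (3) on $\mathbb R_+\times\mathbb R^{n-1}$. We denote the first coordinate by $p$. In both scenarios below, $p$ follows (7), possibly up to a rapidly decaying error, and the additional modes decay faster than the prescribed rate.

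### 5.1 Scenario 1: Coordinate Descent with an Arbitrary Rate

For a nonzero vector $a$, let

$$R_{a,\omega}:=I-\omega\,aa^T/\|a\|^2,\qquad P_a:=R_{a,1}.$$

A CCD step in an unconstrained coordinate with column $a$ replaces the residual $Ad$ by $P_aAd$. We first show that such steps can imitate over-relaxed ones while keeping the columns linearly independent.

Call an ordered basis $a_1,\dots,a_k$ of a Euclidean space *rational* if its Gram matrix is rational. Its *sweep* is $P_{a_k}\cdots P_{a_1}$. Fix a rational $\varepsilon\in(0,1)$.

**Definition 1** A rational $\omega\in[1,2)$ is *attainable* if the sweep of some rational basis has the eigenvalue $1-\omega$ and all its remaining eigenvalues, counted with multiplicity, have modulus at most $\varepsilon$.

**Lemma 4** *Let $a_1,\dots,a_k$ be a rational basis of $E$, let $\omega_1,\dots,\omega_k$ be attainable, and put $T:=R_{a_k,\omega_k}\cdots R_{a_1,\omega_1}$. Then some orthogonal sum $E\oplus E'$ has a rational basis whose sweep is*

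$$\begin{pmatrix}T&0\\ *&T'\end{pmatrix},$$

*where $T'$ has spectral radius at most $\varepsilon$. The $E$-component of each new basis vector is a rational multiple of some $a_i$.*

*Proof* Take a basis witnessing the attainability of $\omega_i$, with sweep $T_i$. The adjoint of $T_i$ has a rational matrix in this basis, and hence an eigenvector for $1-\omega_i$ with rational coordinates. Multiply the inner product by a rational number so that this eigenvector has length $\|a_i\|$, and identify it with $a_i$. Its orthogonal complement $E_i'$ in the witness space is invariant under $T_i$ and carries the remaining eigenvalues.

Put $E':=\bigoplus_iE_i'$ and concatenate the witness bases. The $i$th one spans $\mathbb Ra_i\oplus E_i'$, so the result is a basis of $E\oplus E'$. Each vector of the $i$th basis is a rational multiple of $a_i$ plus a vector of $E_i'$, so all inner products are rational. The $i$th group of projections changes the $E$-component by $R_{a_i,\omega_i}$, acts as $T_i$ on $E_i'$, and fixes the other spaces $E_l'$. This gives the stated form. □

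**Lemma 5** (Over-relaxation by exact steps) *Every rational number in $[1,2)$ is attainable.*

*Proof* The number $1$ is attainable in dimension one. It suffices to find $\sigma\in(0,1)$ such that, whenever $\omega$ is attainable, so is every rational $\omega'\in[1,\,2-\sigma(2-\omega)]$.

For a small rational $\delta>0$, set $\sigma:=1-\delta/6$ and

$$M:=\begin{pmatrix}1&0&0\\ \delta&1&0\\ -\delta&\delta&1\end{pmatrix},\qquad G_1:=\frac{(M\mathbf 1)(M\mathbf 1)^T}{3+\delta},\qquad G_2:=\frac{M+M^T}2-G_1 .$$

Since $M\mathbf 1=M^T\mathbf 1=(1,1+\delta,1)^T$, the matrix $G_2$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. We claim that for small $\delta$,

$$\sigma G_1+(1+\varepsilon/2)G_2-I\succ0. \tag{10}$$

Indeed, at $t\mathbf 1+y$ with $y\perp\mathbf 1$, this quadratic form is at least

$$(\delta/2-\delta^2/6)\,t^2-2\delta|t|\,\|y\|+(\varepsilon/2-O(\delta))\|y\|^2,$$

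which is positive definite for small $\delta$. Moreover, as $\delta\to0$, the map induced by $I-(1-\varepsilon/2)M^{-1}G_2$ on $\mathbb R^3/\mathbb R\mathbf 1$ tends to $(\varepsilon/2)I$. Fix $\delta$ so that (10) holds and this map has spectral radius at most $\varepsilon$. The choice depends only on $\varepsilon$.

Given $\omega$ and $\omega'$ as above, define

$$G:=\omega'G_1+(1-\varepsilon/2)G_2,\qquad H:=(2-\omega')G_1+(1+\varepsilon/2)G_2-(2-\omega)I .$$

Then $G\succ0$. Since $0<2-\omega\le1$, the matrix $H$ dominates $2-\omega$ times the matrix in (10), so $H\succ0$.

Choose bases $u_1,u_2,u_3$ and $v_1,v_2,v_3$ of two mutually orthogonal spaces, with Gram matrices $G$ and $H$. Put $a_i:=u_i+v_i$. The Gram matrix of the $a_i$ is $M+M^T-(2-\omega)I$. Hence $\|a_i\|^2=\omega$ and $R_{a_i,\omega}=I-a_ia_i^T$.

Orthogonalize the $v_i$ without normalizing them. Together with $a_1,a_2,a_3$ they form a rational basis. Let $T$ first apply the three projections along the orthogonalized $v_i$, and then $R_{a_1,\omega},R_{a_2,\omega},R_{a_3,\omega}$. The projections erase the $v$-component and leave a vector $\sum x_iu_i$. The relaxed steps then add $\sum\Delta_ia_i$, where $M\Delta=-Gx$. So the eigenvalues of $T$ are three zeros and those of $I-M^{-1}G$.

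Now $M^{-1}G\mathbf 1=\omega'\mathbf 1$, and $M^{-1}G_1$ has range $\mathbb R\mathbf 1$. Thus $I-M^{-1}G$ has the eigenvalue $1-\omega'$, and its other two eigenvalues have modulus at most $\varepsilon$ by the choice of $\delta$. Applying Lemma 4 to $T$ shows that $\omega'$ is attainable. □

**Theorem 2** (The rates of cyclic coordinate descent) *A real number is the rate of CCD on an instance satisfying Assumption 1 if and only if it is right-computable and lies in $[0,1)$. Every such number occurs on an instance with exactly one degenerate coordinate.*

*Proof* Necessity is Proposition 1. The value $0$ is obtained from $Q=I$. For the other values, we construct an instance from $e$, $j$, $\varepsilon$ and rationals $0<\theta<\chi<1$ that satisfy

$$J(1+J^2)\beta^2\le\theta/4,\qquad\text{where }\beta:=(\theta/\chi)^{j/4}. \tag{11}$$

*The unconstrained columns.* Let $E$ have an orthonormal basis $f_{i,l}$, where $1\le i<J$ and $0\le l\le i$. For each $i$, first apply $P_{f_{i,i}}$. Then, for $l=i-1,\dots,0$, apply

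$$R_{w,1+\chi^2}=I-ww^T,\qquad w:=f_{i,l}-\chi f_{i,l+1}.$$

On a vector whose $(i,l+1)$-entry vanishes, this map moves the $(i,l)$-entry to that position and multiplies it by $\chi$. The product $T$ of all these maps therefore satisfies

$$Tf_{i,l}=\chi f_{i,l+1}\ \ (l<i),\qquad Tf_{i,i}=0,\qquad T^J=0.$$

The normals used form a rational basis of $E$. Lemmas 4 and 5 supply a rational basis of $E\oplus E'$, whose vectors we take as the unconstrained columns.

*The degenerate column.* With $\tau_i$ from Proposition 3, put

$$a:=\sum_{i=1}^{J-1}\Big(\beta f_{i,0}+\frac{\tau_i}{\beta\chi^i}f_{i,i}\Big),\qquad \tau_0:=\|a\|^2 .$$

Then $\langle a,T^ia\rangle=\tau_i$ for $1\le i<J$. By (6), $|\tau_i|/\chi^i\le J\beta^2$, so (11) gives $\tau_0\le\theta/4$. Also $\tau_0\ge2|\tau_1|$ by the arithmetic–geometric mean inequality.

Let the first column be $a^\circ+a$, where $a^\circ$ is orthogonal to $E\oplus E'$ and $\|a^\circ\|^2=1-\tau_0$. The columns are linearly independent and have a rational Gram matrix $Q$.

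*The dynamics.* After sweep $k$, write the residual as $p^ka^\circ+y^k+\tilde y^k$ with $y^k\in E$ and $\tilde y^k\in E'$. Then

$$p^k=\big(\tau_0p^{k-1}-\langle a,y^{k-1}\rangle\big)_+,\qquad y^k=T\big(y^{k-1}+(p^k-p^{k-1})a\big).$$

For $k>J$, nilpotence gives

$$y^{k-1}=\sum_{i=1}^{J-1}(p^{k-i}-p^{k-i-1})\,T^ia, \tag{12}$$

so $p^k$ satisfies (7). Conversely, every nonnegative solution of (7) arises in this way: define $y^0$ by (12) with $k=1$. Finally, $\tilde y^k-T'\tilde y^{k-1}$ is a fixed linear function of $y^{k-1}$ and $p^k-p^{k-1}$. Proposition 3 therefore yields

$$\theta r_e^{1/j}\le\rho\le\max\{\theta r_e^{1/j},\varepsilon\}. \tag{13}$$

*The parameters.* Let $\rho_*\in(0,1)$ be right-computable, and fix rationals $0<\varepsilon<\rho_*<\chi<1$. For each $j$ choose a rational $\theta>0$ with

$$\nu<(\rho_*/\theta)^j<2^{1/\ell}\nu . \tag{14}$$

These $\theta$ tend to $\rho_*$ as $j\to\infty$. So we can fix $j$ for which $\theta<\chi$ and (11) holds. The number $\ell\log_2\big((\rho_*/\theta)^j/\nu\big)$ lies in $(0,1)$ and is right-computable. It thus equals $\alpha_e$ for a nonhalting program $e$. Then $\theta r_e^{1/j}=\rho_*$, and (13) gives $\rho=\rho_*$. □

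**Corollary 1** *For every rational $\varepsilon\in(0,1/2)$ there is an $n$ for which no algorithm distinguishes $\rho\le\varepsilon$ from $\rho\ge1-\varepsilon$ for CCD. This holds on instances that satisfy Assumption 1 and have $n$ coordinates, exactly one of them degenerate.*

*Proof* Fix rationals $1-\varepsilon<\theta<\chi<1$. Then fix $j$ so that (11) holds and $\theta\nu^{1/j}\ge1-\varepsilon$. Only the first row and column of $Q$ depend on $e$, and they are computable from $e$. By (13), distinguishing the two cases would decide whether program $e$ halts. □

### 5.2 Scenario 2: Three Blocks and a Nearly Orthonormal Design

The preceding construction controls neither the number of blocks nor the condition number. For small rates, both can be controlled.

**Theorem 3** (Three blocks suffice) *There is an integer $n_0$ with the following property. For every $\varepsilon>0$ there is $\rho_0>0$ such that every right-computable $\rho_*\in(0,\rho_0)$ is the rate of PALM on an instance satisfying Assumption 1 with*

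$$n=n_0,\qquad N=3,\qquad A_{I_i}^TA_{I_i}=I,\qquad c_i=1,\qquad\|A^TA-I\|\le\varepsilon,$$

*and with exactly one degenerate coordinate.*

*Proof* Fix $j=4^{m+1}$. Let $z>0$ be a small rational, put $\theta:=z^7$, and take $\tau_i$ from Proposition 3. Then $|\tau_i|\le Jz^{7i+7}$. Constants below depend only on $J$.

*The matrix.* For each $1\le i<J$, introduce a chain of variables $u_0,\dots,u_{3i}$. Suppressing the dependence on $i$, put

$$\gamma_a:=z^{2a+4},\qquad\sigma_a:=\sum_{l=a}^{3i}\gamma_l^2\le2\gamma_a^2,$$

with $\sigma_a=0$ for $a>3i$. Consider the quadratic form $\frac12p^2+\sum_i\mathcal E_i$, where

$$\mathcal E_i:=\frac12\sum_{a=0}^{3i}\gamma_a^2u_a^2-\sum_{a=0}^{3i-2}\sigma_{a+2}u_a(u_{a+2}-u_{a+1})-p\big(\gamma_0^2u_0+\sigma_1u_1+\tau_i(u_{3i}-u_{3i-2})\big).$$

Let $Q$ be its Hessian in the coordinates $p$ and $\gamma_au_a$. This matrix is rational and has a fixed order $n_0$. Its diagonal entries equal $1$, and its other entries are $O(z^4)$. So for small $z$ it is positive definite and $\|Q-I\|\le\varepsilon$.

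The first block consists of $p$ and all $u_a$ with $a\equiv2\pmod 3$. The second consists of the $u_a$ with $a\equiv0$, and the third of those with $a\equiv1$. No two variables in one block are coupled. Thus the diagonal blocks of $Q$ are identities, and (3) with $c_i=1$ is exact block minimization.

*The chains.* Number the block updates so that sweep $k$ occupies the times $3k,3k+1,3k+2$. Let $v_a^k$ be the value assigned to $u_a$ at time $3k+a+1$, and put $v_{-1}^k=v_{-2}^k:=p^k$. Minimization in $u_a$ gives

$$\gamma_a^2v_a^k=\sigma_av_{a-2}^k-\sigma_{a+1}v_{a-1}^k+\sigma_{a+2}\big(v_{a+2}^{k-1}-v_{a+1}^{k-1}\big)+\begin{cases}\tau_ip^{k+i},&a=3i,\\-\tau_ip^{k+i-1},&a=3i-2,\\0,&\text{otherwise.}\end{cases} \tag{15}$$

For any sequence $(p^k)$, substitution shows that (15) has the particular solution

$$\bar v_a^k=p^k\ \ (a<3i),\qquad\bar v_{3i}^k=p^k+\frac{\tau_i}{\sigma_{3i}}\,p^{k+i}. \tag{16}$$

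The difference $v-\bar v$ satisfies the homogeneous form of (15) and vanishes at $a=-1,-2$. After division by $\gamma_a^2$, the first two coefficients are at most $2$ in absolute value, and the third is at most $2z^8$. Forward substitution in $a$ gives, for $k\ge2$,

$$\|v^k-\bar v^k\|_\infty\le Cz^8\,\|v^{k-1}-\bar v^{k-1}\|_\infty . \tag{17}$$

*The degenerate coordinate.* The update at time $3k$ is

$$p^k=\Big(\sum_i\big[\gamma_0^2v_0^{k-1}+\sigma_1v_1^{k-1}+\tau_i\big(v_{3i}^{k-i-1}-v_{3i-2}^{k-i}\big)\big]\Big)_+ .$$

If $v$ is replaced by $\bar v$, this becomes (7) with $\tau_0:=\sum_i(\sigma_0+\tau_i^2/\sigma_{3i})$. Here $2|\tau_1|\le\tau_0=O(z^8)$, so Proposition 3 applies for small $z$.

By (17), every orbit satisfies (7) up to an error $O((Cz^8)^k)$. Conversely, every nonnegative solution of (7) is reproduced exactly if each $u_a$ is initialized by (16), using the $k$ with $3k+a+1\in\{0,1,2\}$. These initial values involve only $p^{1-J},\dots,p^0$. Lemma 1(ii), together with (16) and (17), now gives

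$$z^7r_e^{1/j}\le\rho\le\max\{z^7r_e^{1/j},\,Cz^8\}.$$

Given $\rho_*$, choose a rational $z$ so that (14) holds with $\theta=z^7$. Choose $e$ as in the proof of Theorem 2, so that $z^7r_e^{1/j}=\rho_*$. Since $z^7<\nu^{-1/j}\rho_*$, a sufficiently small $\rho_*$ ensures all the smallness conditions on $z$, as well as $Cz^8<\rho_*$. Hence $\rho=\rho_*$. □

## 6 Conclusion

For the LASSO under Assumption 1, the calculable estimates of [18] can be sharpened to the exact rate when there are at most two blocks or no degenerate coordinates. With three blocks and one degenerate coordinate this is impossible, even for a nearly orthonormal design. For CCD, the only restriction on a rate in $[0,1)$ is that it be effectively approximable from above.

These results concern the worst starting point and the limit $k\to\infty$, and they do not affect the validity of the known upper bounds. Two questions remain.

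- Our examples use $c_i=\|A_{I_i}\|^2$. Does Theorem 2 persist for a fixed ratio $c_i/\|A_{I_i}\|^2>1$?
- Our constructions rely on the cyclic order. Is the exact expected rate of the randomized block method analyzed in [18] computable?

## Appendix

*Proof of Proposition 2* We build a machine whose infinite runs have maximal growth $2^{\alpha_e}$, and then convert it into a matrix.

**Step 1: Binary words.** For $\alpha\in[0,1]$, let $y(\alpha)$ be the mechanical word with letters $\lceil i\alpha\rceil-\lceil(i-1)\alpha\rceil$, $i\ge1$; see [14, Chapter 2]. For a rational $\beta\in(0,1]$ with denominator $h$, let $w(\beta)$ be the prefix of $y(\beta)$ of length $h$. An infinite binary word *obeys* $\beta$ if all its factors of length $h$ are lexicographically at most $w(\beta)$. We use two facts.

(a) A word obeying $\beta$ has upper density of ones at most $\beta$. To see this, compare the word with $w(\beta)$, cut after the first disagreement or after $h$ agreeing letters, and repeat. A piece of length $i$ has $\lceil i\beta\rceil-1$ ones in the first case and $h\beta$ ones in the second.

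(b) The word $y(\alpha)$ has density $\alpha$ and obeys every $\beta\ge\alpha$. Indeed, each factor of length $i$ has at most $\lceil i\alpha\rceil\le\lceil i\beta\rceil$ ones.

**Step 2: The machine.** Our machine has finitely many control states and a vector $s$ of registers with values in $[0,1]$. A transition has a source state, a target state, a rational polytope as its guard, a rational affine update of $s$, and a weight in $\{1,2\}$. Guards at the same state are disjoint. The machine stops when no guard holds or a stated requirement fails.

A register serves as a stack over $\{0,1,\dots,\kappa\}$ as follows. Pushing $a$ is the map $s\mapsto(2a+s)/(2\kappa+1)$. The ranges of these maps are disjoint closed intervals, so reading and popping are guarded affine operations. Reading a register that lies outside these intervals stops the machine. The encoding preserves lexicographic order. We use the largest symbol $\#:=\kappa>1$ as a marker.

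Fix a deterministic universal multistack machine $\mathcal U$ that pushes or pops one symbol per step and never pushes or pops $\#$. Started with $1^e\#$ on its first stack and $\#$ on the others, it runs program $e$ and halts exactly when that program does. It enters a distinguished state exactly when the program prints a number $\beta$, and its second stack $S$ then holds $w(\beta)\#$.

Our machine has the stacks of $\mathcal U$, a history stack, a stack of return addresses, two further stacks $U_0,U_1$, and registers $Y,B,Z$. Put $\pi:=2^{-e}$. The register $B$ never changes. Every transition requires $Z\ge\pi$ and $Y\le B$, pops a symbol $a\in\{0,1\}$ from $Y$, and has weight $2^a$. There are four subroutines.

- *Open* pushes $\#$ on each stack of $\mathcal U$, then $e$ ones on the first, and pushes the initial state of $\mathcal U$ on the history stack.
- *Close* pops what Open pushes.
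- *Step* performs one step of $\mathcal U$, from the state recorded on top of the history stack, and pushes a record of that step. It stops the machine if $\mathcal U$ halts. It requires $B\le S$ if $\mathcal U$ enters its distinguished state.
- *Undo* pops a record and reverses the recorded step.

Any impossible operation stops the machine. To repeat an operation $e$ times, we set $Z\leftarrow\pi$, double $Z$ and perform the operation while $Z\le1/2$, and exit when $Z=1$. Because $Z\ge\pi$ is required, each subroutine ends or stops in finite time from every configuration.

The control consists of two mutually recursive procedures $\mathrm{Run}_0$ and $\mathrm{Run}_1$. With $U:=U_i$ and $V:=U_{1-i}$, the procedure $\mathrm{Run}_i$ is as follows.

1. Push $\#$ on $V$; Open.
2. While the top of $U$ is $1$: call $\mathrm{Run}_{1-i}$; move a $1$ from $U$ to $V$; Step.
3. While the top of $V$ is $1$: move a $1$ from $V$ to $U$; Undo; call $\mathrm{Run}_{1-i}$; require that the top of $U$ is $1$.
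4. Close; pop $\#$ from $V$; pop a return address and resume after the indicated call in line 2 or 3 of $\mathrm{Run}_{1-i}$.

**Step 3: Infinite runs.** The *fuel* of a call is the number, possibly infinite, of leading ones on its stack $U$ at entry. A call with finite fuel $h$ makes only calls with smaller fuel. Induction on $h$ therefore shows that, unless the machine stops:

- a call with fuel $h$ returns and restores all stacks other than $Y$;
- a call with fuel at least $h$ correctly simulates the first $h$ steps of $\mathcal U$.

We claim that every infinite run, from any configuration, makes calls with arbitrarily large or infinite fuel. Suppose instead that all its calls have fuel at most $h$. They all return and restore the stacks, so we may skip them. What remains is divided into *stages*, each ending at line 4. A stage is finite, because successive passes of line 2 make calls with increasing fuel, and successive passes of line 3 make calls with decreasing fuel. So there are infinitely many stages.

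Let $h_i$ be the number of leading ones on $U$ at the end of stage $i$. In stage $i+1$ the roles of $U$ and $V$ are exchanged. That stage starts just after a call, with $h_i$ leading ones on $V$. It also has a leading one on $U$, since otherwise the next instruction would stop the machine. Moves preserve the total number of leading ones on the two stacks, and line 3 leaves none on $V$. Hence $h_{i+1}\ge h_i+1$. On the other hand, if $h_i\ge1$, then line 3 of stage $i+1$ makes a call with fuel at least $h_i-1$. Thus $h_i\le h+1$ for all $i$, a contradiction.

If program $e$ halts, it follows that there is no infinite run. Suppose that it does not halt. Then every infinite run performs the test $B\le S$ for every printed $\beta$. Since $Y\le B$ at all times, the word popped from $Y$ obeys all these $\beta$. By (a), its upper density is at most $\alpha_e$.

This bound is attained. Start at line 1 of $\mathrm{Run}_0$ with $U_0$ encoding $1^\infty$, $Y$ encoding $y(\alpha_e)$, and $Z=1$. Let $B$ be the supremum of the codes of the shifts of $y(\alpha_e)$. Every simulation in this run is correct. By (b), and because $\#$ is the largest symbol, every test succeeds. So the run is infinite and has density $\alpha_e$.

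**Step 4: A continuous homogeneous map.** Represent a configuration with control state $q$ and amplitude $u\ge0$ by a vector $z$ with one block for each control state. Block $q$ equals $u(1,s)$, and the other blocks vanish.

For a transition $\tau$, let $C_\tau$ be the cone of vectors representing configurations in its guard, omitting the requirement $Z\ge\pi$. These rational polyhedral cones do not depend on $e$ and meet pairwise only at $0$. Let $M_\tau$ be the linear map that performs $\tau$ and multiplies the amplitude by its weight. Let $E_\tau(z)$ be the sum of the violations of a fixed system of homogeneous inequalities defining $C_\tau$. On the nonnegative orthant, define

$$\Psi(z):=\sum_\tau\big(M_\tau z-\Gamma E_\tau(z)\mathbf 1\big)_+,\qquad E(z):=\min_\tau E_\tau(z)+\sum_q(\pi z_{q,0}-z_{q,Z})_+,$$

where $z_{q,0}$ and $z_{q,Z}$ are the amplitude entry and the $Z$-entry of block $q$.

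By compactness, there is an integer $\Gamma$, independent of $\pi\in[0,1]$, for which $\Psi=M_\tau$ on each $C_\tau$. Choose an integer $C\ge1$, also independent of $\pi$, with $\|\Psi(z)\|_1\le C\|z\|_1$. For $\xi\ge0$, put $\hat\xi:=\xi+E(z)$ and

$$\Theta(z,\xi):=\Big(\big(\Psi(z)-\hat\xi\mathbf 1\big)_+,\ 2C\min\{\hat\xi,\,C\|z\|_1\}\Big).$$

If $z=0$, then $\Theta(z,\xi)=0$. So along an orbit that never reaches $0$, we have $\hat\xi<C\|z\|_1$ at all times. Each step then multiplies $\hat\xi$ by at least $2C$ and $\|z\|_1$ by at most $C$. This forces $\hat\xi=0$ throughout, so the orbit represents an infinite run. Conversely, every infinite run gives such an orbit. By Step 3, $r(\Theta)=0$ if program $e$ halts, and $r(\Theta)=2^{\alpha_e}$ otherwise.

**Step 5: The matrix.** The map $\Theta$ is built from linear maps and positive parts. Carrying each signed intermediate value $t$ as the pair $(t_+,(-t)_+)$, we write it as a composition of layers $x\mapsto(W_ix)_+$. Their sizes are fixed, and their entries are fixed rational polynomials in $\pi$. Append two more layers,

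$$W_{\ell-1}:=\begin{pmatrix}I\\-\mathbf 1^T\end{pmatrix},\qquad W_\ell:=\begin{pmatrix}I&\mathbf 1\end{pmatrix},$$

where $\ell\ge3$ is the total number of layers. On nonnegative vectors these two layers compose to the identity. Their transposes, applied in the opposite order, give $(x-\mathbf 1\mathbf 1^Tx)_+=0$.

Let $W$ be the block cyclic matrix that maps block $i$ to block $i+1$ modulo $\ell$ by $\nu W_i$. A fixed small rational $\nu>0$ gives the bound in (i), and $\ell\ge3$ gives $W_{ab}W_{ba}=0$. The contents of the $\ell$ blocks travel around the cycle independently. Under $\Phi_{W^T}$, each is erased when it passes through the two appended layers, which proves (ii). Under $\Phi_W$, each full circuit from the first block applies $\nu^\ell\Theta$. Hence $r(\Phi_W)=\nu\,r(\Theta)^{1/\ell}$, which proves (iii). □
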